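\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Wc}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tr}{Tr}

\title{Critical Points of Deep Linear Networks:\\ Unconstrained Forms, Components and Dimension}
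\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Liang described the critical points of the square loss of a deep linear network by a recursion whose parameters must solve further matrix equations. We solve these equations, for every depth, all widths and all data. The critical set splits into finitely many manifolds, indexed by diagrams of arcs on a cycle, and each manifold is given by one closed formula with free parameters. We compute the dimension of each manifold and the signature of the Hessian along it. We then prove that the irreducible components of the critical set correspond exactly to the noncrossing diagrams, and that the loss is Morse--Bott on a dense part of every component. Finally, we give a closed formula for the dimension of the critical set at every critical value. For data of full rank, the components of largest dimension are counted by Narayana numbers. Results on components and dimension were previously available for the global minimizers, and ours cover all saddle points as well.
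\end{abstract}

\section{Introduction}

Linear networks are a basic model for the effect of depth on training. Their loss is nonconvex, and its critical points are where gradient methods slow down or stop. The end-to-end matrix of a critical point is well understood: it retains some principal components of the data and discards the others \citep{BH89}.

Much less is known about the weights that realize a critical point. Above a suboptimal end-to-end matrix, most factorizations are usually not critical, and the critical ones form a singular set with many branches. \citet[Theorem 3]{ZL18} gave a necessary and sufficient description of this set without any assumption on data or widths. In their description each layer is computed from a singular value decomposition that depends on the earlier layers, and the parameters are subject to two families of matrix equations. It therefore does not tell how to list the critical points, how many families they form, or how large these families are. \citet{LLT26} still list a closed form for all critical weight matrices as an open problem.

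This paper answers these questions in the generality of \citet{ZL18}. We regard the residual as one more layer, leading from the output back to the input. At a critical point the resulting cycle of matrices is nilpotent once the retained principal components are split off. Its Jordan chains are arcs on the cycle, and the geometry of the critical set can be read from the relative positions of pairs of arcs.

\subsection*{Our Contribution}

Items 1 to 3 hold for arbitrary depth, widths and data.

1) We give a finite list of non-recursive formulas whose images partition the critical set (Theorem~\ref{thm:form}). Their parameters are rotations, invertible matrices and arbitrary matrices, with no equation relating them. We find the dimension of each image, and the rank and index of the Hessian on it (Proposition~\ref{prop:hess}).

2) We determine all irreducible components of the critical set and show that the loss is Morse--Bott on a dense open subset of it (Theorem~\ref{thm:comp}). This identifies the smallest number of formulas that can describe a dense set of critical points.

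3) We obtain a closed formula for the codimension of the critical set at every critical value (Theorem~\ref{thm:dim}). It does not depend on the order of the hidden widths.

4) For data of full rank, we count the components of largest dimension among the critical points that retain given singular values (Theorem~\ref{thm:count}).

\subsection*{Related Work}

\textbf{Analytical forms of critical points}: \citet{BH89} treated one hidden layer under invertibility assumptions, and \citet{ZL18} obtained the constrained recursion mentioned above. For full-rank data with distinct singular values, \citet{AMG24} parametrized the global minimizers, as well as sets that contain or are contained in the critical set. They also arrange the weights on a cycle, which they close with a data matrix. \citet{LLT26} describe the critical end-to-end matrices by orthogonal projectors.

\textbf{Properties of critical points}: For the absence of spurious local minima see \citet{Kaw16,LvB18,TKB20}. \citet{AMG24} decide, under the assumptions above, whether the Hessian at a critical point has a negative eigenvalue. \citet{Yang21} computed irreducible decompositions numerically for small networks.

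\textbf{Geometry of the set of minimizers}: The set of all factorizations of a fixed matrix was studied by \citet{TKB20} and \citet{SB24}. The work closest to ours is that of \citet{LR24}, who used representations of a linear quiver to find the codimension of this set and the number of its largest components, and showed that both are symmetric in the widths. See also \citet{KR25} and \citet{Ter26}. These results describe global minimizers, and \citet{LR24} express the hope that quiver methods will help with the other critical points. The case $s=0$ of Theorem~\ref{thm:dim} recovers their codimension. The integers $w_u$ in that theorem also occur in the study of products of random matrices by \citet{YB07}.

\textbf{Quiver representations}: Several of our tools are classical. These are the graded Jordan form \citep{Kem82}, the description of the normal space of an orbit by extensions \citep{Voi77}, and the deformation that joins two overlapping chains \citep{AD80}. The link between components and vanishing extensions is developed by \citet{CBS02}, and \citet{Ada16} models modules over cyclic quivers by arcs. We prove the versions that we need. In our problem one matrix of the cycle is prescribed by the data, and this changes which deformations are allowed.

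\textbf{Notation:} We write $A_{(j,i)}=A_j\cdots A_i$, and an empty product is an identity matrix. Matrices may have zero rows or columns. The symbol $[i,j]$ stands for an interval of integers, and $x_+=\max\{x,0\}$. The index of a quadratic form is its number of negative eigenvalues. Irreducible components are those of real algebraic sets.

\section{Linear Neural Networks with One Hidden Layer}\label{sec:shallow}

We first set up notation for any depth $\ell\ge2$, and then illustrate the results for $\ell=2$. Given data $X,Y$ and weights $A_k\in\RR^{d_k\times d_{k-1}}$, the loss is
\[
\Lc=\tfrac12\|A_\ell\cdots A_1X-Y\|_F^2 .
\]
Let the columns of $Q$ be an orthonormal basis of the row space of $X$, and put $Z=YQ$ and $\widehat A_1=A_1XQ$. Up to an additive constant, $\Lc=\frac12\|A_{(\ell,2)}\widehat A_1-Z\|_F^2$. The linear map $A_1\mapsto\widehat A_1$ is onto, and the preimages of $\widehat A_1$ are
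\begin{equation}\label{eq:lift}
A_1=\widehat A_1Q^\top X^\dagger+L(I-XX^\dagger),\qquad L\text{ arbitrary}.
\end{equation}
Passing to $\widehat A_1$ only removes coordinates on which $\Lc$ does not depend. It preserves components, codimensions, and the rank and index of the Hessian. \emph{From now on $d_0$ stands for $\rank X$, $A_1$ stands for $\widehat A_1$, and $\Lc=\frac12\|A_{(\ell,1)}-Z\|_F^2$.} Equation \eqref{eq:lift} translates every formula back.

Let $\sigma_1>\dots>\sigma_h$ be the positive singular values of $Z$, with multiplicities $m_1,\dots,m_h$. A \emph{pattern} is an integer vector $p$ with $0\le p_i\le m_i$ and $r:=\sum_ip_i\le\min_{0\le k\le \ell}d_k$. As in \citet{ZL18}, it records how many copies of each $\sigma_i$ are retained. Put
\begin{gather*}
n_k=d_k-r,\qquad s=\rank Z-r,\qquad a=n_0-s,\qquad b=n_\ell-s,\\
c(p)=r(d_0+d_\ell-r)-\textstyle\sum_ip_i(m_i-p_i).
\end{gather*}
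Fix one full singular value decomposition of $Z$. Given $O=(O_1,\dots,O_h)$ with $O_i\in SO(m_i)$, rotate both the left and the right singular vectors of $\sigma_i$ by $O_i$, and move the first $p_i$ of them to the front. This gives orthogonal matrices $U_O,V_O$ with
\[
Z=U_O\diag(S,T,0_{b\times a})V_O^\top .
\]
Here $S\in\RR^{r\times r}$ and $T\in\RR^{s\times s}$ are positive diagonal matrices that depend only on $p$. They hold the retained and the discarded singular values.

\begin{proposition}[Critical points for one hidden layer]\label{prop:shallow}
Let $\ell=2$. The critical points of $\Lc$ are exactly the pairs
\[
A_1=C\begin{bmatrix}I_r&0&0\\0&0&G_1\\0&0&0\end{bmatrix}V_O^\top,\qquad
A_2=U_O\begin{bmatrix}S&0&0\\0&0&0\\0&0&G_2\end{bmatrix}C^{-1},
\]
where $p$, $O$, $i\in[0,n_1]$, $G_1\in\RR^{i\times a}$ and $G_2\in\RR^{b\times(n_1-i)}$ are arbitrary and $C$ is invertible. The irreducible components of the critical set are indexed by the triples $(p,i,j)$ with $i\in[0,a]$, $j\in[0,b]$ and $i+j=\min\{n_1,a+b\}$. The component $(p,i,j)$ has codimension $c(p)+2sn_1+ab-(a-i)(b-j)$.
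\end{proposition}

This removes the side condition from Theorem 1 of \citet{ZL18}. The numbers $r+i$ and $r+j$ are the ranks of the two layers at a generic point of the component. For deeper networks we need the ranks of partial products as well, and the diagrams of the next section record them.

\section{Deep Linear Neural Networks}\label{sec:deep}

Place the vertices $0,1,\dots,\ell$ on a cycle. Edge $k$ leads from vertex $k-1$ to vertex $k$, and edge $0$ leads from $\ell$ to $0$. An \emph{arc} is a nonempty set of cyclically consecutive vertices that is not the whole cycle. Its complement is its \emph{gap}. An arc is a \emph{through arc} if it contains both $0$ and $\ell$, an \emph{input arc} if it contains $0$ but not $\ell$, an \emph{output arc} if it contains $\ell$ but not $0$, and a \emph{hidden arc} otherwise.

A \emph{diagram} for the pattern $p$ is a multiset $D$ of arcs in which each vertex $k$ lies on exactly $n_k$ members and exactly $s$ members are through arcs. It has $a$ input arcs and $b$ output arcs. Copies of the same arc count as different members. We single out two kinds of unordered pairs of members.
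\begin{itemize}[leftmargin=*,noitemsep]
\item (Covering pair): The union of the two arcs is the whole cycle.
\item (Crossing pair): The union is an arc different from both, and the pair does not consist of an input arc and an output arc.
\end{itemize}
Let $\mu(D)$ be the number of covering pairs that include a through arc. Let $\nu(D)$ be the number of other covering pairs; each consists of an input arc and an output arc. Let $\chi(D)$ be the number of crossing pairs. We call $D$ \emph{noncrossing} if $\chi(D)=0$.

For each edge $k$, define a matrix $E_k$ whose rows and columns are indexed by the members containing $k$ and $k-1$, respectively. An entry is $1$ if its row and its column are the same member, and $0$ otherwise. At the vertices $0$ and $\ell$ we list the through arcs first and in the same order, so that $E_0=\diag(I_s,0_{a\times b})$.

\begin{thm}[Characterization of critical points]\label{thm:form}
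For a pattern $p$ and a diagram $D$ for $p$, let $\Sc(p,D)$ be the set of all weights
\begin{equation}\label{eq:form}
A_k=C_k\begin{bmatrix}I_r&0\\0&E_k\end{bmatrix}C_{k-1}^{-1},\qquad k=1,\dots,\ell,
\end{equation}
where
\begin{equation}\label{eq:ends}
C_0=V_O\begin{bmatrix}I_r&0&0\\0&TM&F_0\\0&0&M_0\end{bmatrix},\qquad
C_\ell=U_O\begin{bmatrix}S&0&0\\0&M&0\\0&F_\ell&M_\ell\end{bmatrix}.
\end{equation}
The rotations $O$ and the matrices $F_0,F_\ell$ are arbitrary, and $C_1,\dots,C_{\ell-1},M,M_0,M_\ell$ are arbitrary invertible matrices of sizes $d_1,\dots,d_{\ell-1},s,a,b$. The critical set of $\Lc$ is the disjoint union of the sets $\Sc(p,D)$. Each of them is a smooth submanifold of the parameter space, and
\begin{equation}\label{eq:codim}
\codim\Sc(p,D)=c(p)+2\mu(D)+\nu(D)+\chi(D).
\end{equation}
\end{thm}

The only decomposition in \eqref{eq:form} and \eqref{eq:ends} is that of the data, and every choice of the parameters gives a critical point. The end-to-end matrix is $W_O:=U_O\diag(S,0)V_O^\top$ and the loss is $\frac12\sum_i(m_i-p_i)\sigma_i^2$. So the pattern fixes the height of a critical point, and the diagram describes what the network does in the unused directions. Together they determine the signature of the Hessian.

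\begin{proposition}[Signature of the Hessian]\label{prop:hess}
At every point of $\Sc(p,D)$, the Hessian of $\Lc$ has rank $c(p)+2\mu(D)+\nu(D)$ and index $\mu(D)+\sum_{i<j}(m_i-p_i)p_j$.
\end{proposition}

By \eqref{eq:codim}, the kernel of the Hessian exceeds the tangent space of $\Sc(p,D)$ by exactly $\chi(D)$ dimensions. Every crossing pair turns out to give a deformation into a larger family of critical points. Recall that $\Lc$ is \emph{Morse--Bott} at a critical point if the critical set is a manifold near that point and its tangent spaces are the kernels of the Hessian.

\begin{thm}[Components of the critical set]\label{thm:comp}
Let $\Zc(p,D)$ be the Zariski closure of $\Sc(p,D)$.
\begin{enumerate}[leftmargin=*,noitemsep]
\item If $D$ has a crossing pair, then $\Sc(p,D)$ lies in the Euclidean closure of some $\Sc(p,D')$ of larger dimension with $D'$ noncrossing.
\item If $D$ is noncrossing, then $\Sc(p,D)$ is open in the critical set and $\Lc$ is Morse--Bott at each of its points.
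\item The irreducible components of the critical set are the sets $\Zc(p,D)$ with $D$ noncrossing, and these sets are pairwise distinct.
\end{enumerate}
\end{thm}

A rational formula with an irreducible parameter space, whose values are critical points, has its image inside one component. Hence the formulas \eqref{eq:form} with $D$ noncrossing form a shortest possible list of such formulas whose images together are dense in the critical set.

We next determine the size of $\Cc_p:=\bigcup_D\Sc(p,D)$, the set of critical points with pattern $p$. Its components generally have different dimensions. List the multiset $\{n_k+j:1\le k\le\ell-1,\ j\ge0\}$ in nondecreasing order as $w_0\le w_1\le\cdots$, and put
\[
\Phi(t)=\sum_{u=0}^{t-1}(w_u-u)_+ .
\]
Explicitly, if $n_{(1)}\le\dots\le n_{(\ell-1)}$ are $n_1,\dots,n_{\ell-1}$ in order, then
\begin{equation}\label{eq:w}
w_u=\min_{1\le j\le\ell-1}\Big\lfloor\frac{u+n_{(1)}+\dots+n_{(j)}}{j}\Big\rfloor .
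\end{equation}

\begin{thm}[Dimension of the critical set]\label{thm:dim}
For every pattern $p$,
\[
\codim\Cc_p=c(p)+\Phi(s)+\min_{s\le t\le\min\{n_0,n_\ell\}}\big[\Phi(t)+(n_0-t)(n_\ell-t)\big].
\]
In particular, this codimension is invariant under permutations of $d_1,\dots,d_{\ell-1}$.
\end{thm}

The codimension of the critical set at a given loss value is the minimum over the patterns with that value. The proof also has a consequence for the landscape.

\begin{corollary}[Landscape at generic critical points]\label{cor:strict}
If $D$ is noncrossing, then every point of $\Sc(p,D)$ is a global minimizer or has a negative Hessian eigenvalue. Hence the saddle points with positive semidefinite Hessian are nowhere dense in the critical set.
\end{corollary}

\section{Deep Linear Neural Networks with Full-Rank Data}\label{sec:full}

Suppose now that $\rank Z=\min\{d_0,d_\ell\}$, as is the case for generic $Y$. Then $s=\min\{n_0,n_\ell\}$, and Theorem~\ref{thm:dim} reads $\codim\Cc_p=c(p)+2\Phi(s)$. In this case we can also count the components that attain this codimension.

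\begin{thm}[Number of largest components]\label{thm:count}
Let $Z$ have full rank. Let $\bar n$ be the smallest of the $\ell$ numbers $s,n_1,\dots,n_{\ell-1}$, and form the sequence $(w_u)$ from the other $\ell-1$ numbers. If $\bar n=0$, then $\Cc_p$ is irreducible. Otherwise, suppose that the value $w_{\bar n-1}$ occurs $\eta$ times in the whole sequence and $\zeta$ times among $w_0,\dots,w_{\bar n-1}$. Then the number of irreducible components of $\Cc_p$ of maximal dimension is the Narayana number
\[
\frac1{\eta+1}\binom{\eta+1}{\zeta}\binom{\eta+1}{\zeta+1}.
\]
\end{thm}

\begin{example}
Let all widths equal $d$, and let $Z$ be invertible with distinct singular values.
\end{example}
For a pattern with $n=d-r\ge1$ we have $w_u=n+\lfloor u/(\ell-1)\rfloor$, so
\[
\codim\Cc_p=d^2+n+2\sum_{u=0}^{n-1}\Big\lfloor\frac u{\ell-1}\Big\rfloor .
\]
There are $\frac1\ell\binom\ell\zeta\binom\ell{\zeta+1}$ components of this codimension, where $\zeta\in[1,\ell-1]$ is congruent to $n$ modulo $\ell-1$. For $d=2$ and $\ell=3$, listing the noncrossing diagrams gives eleven components in $\RR^{12}$:
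\begin{center}
\begin{tabular}{l|ccccc}
pattern&$(1,1)$&$(1,0)$&$(0,1)$&$(0,0)$&$(0,0)$\\\hline
number of components&1&3&3&1&3\\
dimension&8&7&7&6&4\\
generic index&0&1&2&3&4
\end{tabular}
\end{center}
On each component of dimension $4$, two of the three layers vanish. The component of dimension $6$ has the diagram $\{\{2,3,0\},\{3,0,1\},\{1,2\}\}$, and at its generic points all three layers have rank one.

\section*{Conclusion}

The critical set of a deep linear network with square loss is governed by diagrams of arcs on a cycle. All diagrams together parametrize it, and the noncrossing ones index its components. Counts of pairs of arcs give the dimensions and the Hessian signatures. We have not determined the singular points of the components, and our closed count of the largest components requires data of full rank. Both questions are natural next steps.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

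We use the following standard facts; see \citet[Section 2.8]{BCR98} for dimension theory. A semialgebraic set has the same dimension as its Zariski closure. If $\Sc$ is semialgebraic and nonempty, then $\dim(\overline\Sc\setminus\Sc)<\dim\Sc$, where $\overline\Sc$ is the Euclidean closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension. Orbits of linear actions of real algebraic groups are embedded submanifolds. All arguments allow widths equal to zero.

\section*{Proof of Theorem~\ref{thm:form}}

Put $W=A_{(\ell,1)}$ and $A_0=(Z-W)^\top$, and attach $A_k$ to edge $k$ for $0\le k\le\ell$. The gradient with respect to $A_k$ is $-(A_{(k-1,1)}A_0A_{(\ell,k+1)})^\top$. So a point is critical if and only if
\begin{equation}\label{eq:crit}
A_{(k-1,1)}A_0A_{(\ell,k+1)}=0,\qquad k=1,\dots,\ell .
\end{equation}
Comparing blocks shows that \eqref{eq:ends} is equivalent to
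\begin{equation}\label{eq:P}
C_0=V_O\diag(I_r,P_0),\qquad C_\ell=U_O\diag(S,P_\ell),\qquad \diag(T,0_{a\times b})P_\ell=P_0E_0,
\end{equation}
with $P_0,P_\ell$ invertible. Write $\bar E_k=\diag(I_r,E_k)$ for $k\ge1$, and $\bar E_0=\diag(0_{r\times r},E_0)$.

\paragraph{Sufficiency.} No arc contains all vertices, so every product of $\ell$ cyclically consecutive matrices $E_k$ is zero. For the weights \eqref{eq:form} this gives $W=C_\ell\diag(I_r,0)C_0^{-1}=W_O$. Then \eqref{eq:P} gives $A_0=C_0\bar E_0C_\ell^{-1}$, and \eqref{eq:crit} follows.

\paragraph{Necessity.} The cases $k=1$ and $k=\ell$ of \eqref{eq:crit} imply $A_0W=0$ and $WA_0=0$. Thus $W$ and $Z-W$ have orthogonal column spaces and orthogonal row spaces, and their compact singular value decompositions combine into one of $Z$. Hence $W$ is the projection of $Z$ onto $\col(W)$, and $\col(W)$ is a sum of subspaces of the left singular spaces of $Z$. Their dimensions $p_i$ form a pattern with $r=\rank W$. The group $SO(m_i)$ is transitive on subspaces of a given dimension, so $W=W_O$ for some $O$.

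For $0\le k\le\ell$ let
\[
\Hc_k=A_{(k,1)}\col(W^\top),\qquad \Kc_k=\ker\big(W^\top A_{(\ell,k+1)}\big).
\]
The map $W^\top A_{(\ell,k+1)}$ takes values in $\col(W^\top)$. Its composition with $A_{(k,1)}$ is $W^\top W$, which is bijective on $\col(W^\top)$. Therefore $\dim\Hc_k=r$ and $\RR^{d_k}=\Hc_k\oplus\Kc_k$. For $k\ge1$, the matrix $A_k$ maps $\Hc_{k-1}$ onto $\Hc_k$ and $\Kc_{k-1}$ into $\Kc_k$. The matrix $A_0$ vanishes on $\Hc_\ell=\col(W)$ and maps into $\Kc_0=\ker W$.

So $A_0,\dots,A_\ell$ define an operator $\mathcal A$ on $\bigoplus_k\Kc_k$ that raises the degree $k$ by one modulo $\ell+1$. We have $\mathcal A^\ell=0$: on $\Kc_0$ this power is $W$, and on $\Kc_k$ with $k\ge1$ it is the left side of \eqref{eq:crit}. The usual construction of a Jordan basis starts the chains of length $j$ at a basis of a complement of $\ker\mathcal A^{j-1}+\mathcal A\ker\mathcal A^{j+1}$ in $\ker\mathcal A^j$. These subspaces are graded, so each basis vector can be chosen in a single $\Kc_k$. A chain has at most $\ell$ vectors, so its degrees form an arc. The number of through arcs is $\rank A_0=s$. Hence the arcs form a diagram $D$.

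Let the columns of $C_k$ be the images under $A_{(k,1)}$ of the first $r$ columns of $V_O$, followed by the Jordan basis vectors in $\Kc_k$. Then $A_kC_{k-1}=C_k\bar E_k$ on every edge. For $k\ge1$ this is \eqref{eq:form}. Since $\Kc_0=\ker W$ and $\Kc_\ell=\ker W^\top$, the first two equations of \eqref{eq:P} hold. The third is the relation on edge $0$.

\paragraph{Disjointness.} The singular values of $W$ determine $p$. For an arc $\gamma$, let $A_\gamma$ be the product of the matrices on the edges inside $\gamma$. Its rank is the number of members of $D$ that contain $\gamma$, plus $r$ if $\gamma$ is not a through arc. By downward induction on $|\gamma|$, these ranks determine the multiplicity of every arc in $D$.

\paragraph{Smoothness.} The group $\Gc=\prod_{k=0}^\ell GL(d_k)$ acts on all tuples $(A_0,\dots,A_\ell)$ by $A_k\mapsto g_kA_kg_{k-1}^{-1}$, with cyclic indices. Fix $W=W_O$ and $A_0=(Z-W)^\top$, and let $\Gc_W$ be the subgroup defined by $g_\ell Wg_0^{-1}=W$ and $g_0A_0g_\ell^{-1}=A_0$. Let $\Sc_W$ be the set of points of $\Sc(p,D)$ with product $W$. The group $\Gc_W$ preserves \eqref{eq:crit} and the ranks of all $A_\gamma$, so it preserves $\Sc_W$. Any two points of $\Sc_W$, extended by $A_0$, lie in the $\Gc$-orbit $\Oc$ of $(\bar E_0,\dots,\bar E_\ell)$, and an element that carries one to the other belongs to $\Gc_W$. So $\Sc_W$ is one $\Gc_W$-orbit, and hence a submanifold.

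The matrices $W_O$ form a product of Grassmannians $\Wc_p$, of dimension $\sum_ip_i(m_i-p_i)$. The group $\prod_iSO(m_i)$ acts on the input and output spaces by rotating singular vectors. It fixes $Z$, preserves $\Sc(p,D)$, and is transitive on $\Wc_p$. Local sections of its orbit map show that $\Sc(p,D)$ is a submanifold, fibered over $\Wc_p$ with fiber $\Sc_W$.

\paragraph{Codimension.} The $\Gc$-orbit $\Oc'$ of the pair $(W,A_0)$ consists of all choices of a matrix of rank $r$ together with a map of rank $s$ from its cokernel to its kernel. Its dimension is $r(d_0+d_\ell-r)+n_0n_\ell-ab=d_0d_\ell-ab$. Since $\dim\Sc_W=\dim\Oc-\dim\Oc'$,
\begin{equation}\label{eq:orbit}
\codim\Sc(p,D)=\codim\Oc-ab-\textstyle\sum_ip_i(m_i-p_i),
\end{equation}
where $\codim\Oc$ is taken in the space of tuples $(A_0,\dots,A_\ell)$.

The tangent space of $\Oc$ is the image of the map $(\xi_k)\mapsto(\Delta_k)$ given by $\Delta_k=\xi_k\bar E_k-\bar E_k\xi_{k-1}$. To account for the blocks $I_r$, add to $D$ a total of $r$ \emph{full} members, each running from $0$ to $\ell$. Represent every member by an integer interval, up to shifts by $\ell+1$. A full member is represented by $[0,\ell]$. The map splits into blocks, one for each ordered pair of members $(\alpha,\beta)$, possibly equal, with representatives $[i,j]$ and $[i',j']$ taken up to a common shift. The block is
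\[
\Delta_k[\beta,\alpha]=\xi_k[\beta,\alpha]-\xi_{k-1}[\beta,\alpha],\qquad \max\{i+1,i'\}\le k\le\min\{j+1,j'\},
\]
where $\xi_k[\beta,\alpha]$ is a free variable for $k\in[i,j]\cap[i',j']$ and is zero otherwise. It is surjective unless the range of $k$ is nonempty and both extreme variables are absent, that is, unless
\begin{equation}\label{eq:link}
i<i'\le j+1\le j' .
\end{equation}
In that case its image is the hyperplane $\sum_k\Delta_k[\beta,\alpha]=0$. Call \eqref{eq:link} a \emph{link} from $\alpha$ to $\beta$. Then $\codim\Oc$ is the number of links. An ordered pair has at most one link, because $j+1\in[i',j']$ fixes the shift.

A full member has a link to each of the $d_0$ members containing $0$, and receives a link from each of the $n_\ell$ arcs containing $\ell$. This gives $r(d_0+d_\ell-r)$ links. For two arcs, there is a link from $\alpha$ to $\beta$ exactly when $\beta$ contains the vertex following $\alpha$ and does not contain $\alpha$. So a covering pair has two links, a pair whose union is an arc different from both has one, and there are no other links. The pairs with one link are the $\chi$ crossing pairs and the $ab-\nu$ non-covering pairs of an input arc and an output arc. Therefore
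\[
\codim\Oc=r(d_0+d_\ell-r)+2(\mu+\nu)+\chi+ab-\nu ,
\]
and \eqref{eq:orbit} gives \eqref{eq:codim}. \qed

\section*{Proof of Proposition~\ref{prop:hess}}

Perturb the weights to $C_k(\bar E_k+t\Delta_k)C_{k-1}^{-1}$ for $1\le k\le\ell$. Let $B$ and $B'$ be the coefficients of $t$ and $t^2$ in $(\bar E_\ell+t\Delta_\ell)\cdots(\bar E_1+t\Delta_1)$. The coefficient of $t^2$ in $\Lc$ is
\[
q=\tfrac12\|C_\ell BC_0^{-1}\|_F^2-\Tr(\bar E_0B').
\]
Cut each through arc $\alpha$, with gap $[u,v]$, into $\alpha^-=[0,u-1]$ and $\alpha^+=[v+1,\ell]$. These pieces, the remaining arcs and the full members are subintervals of $[0,\ell]$, which we call \emph{segments}. For segments $\gamma,\delta$ put
\[
x(\delta,\gamma)=\sum_{k\in[1,\ell]:\ k-1\in\gamma,\ k\in\delta}\Delta_k[\delta,\gamma].
\]
Different ordered pairs involve disjoint sets of entries, so the nonempty sums are independent linear forms.

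If $0\in\gamma$ and $\ell\in\delta$, then $B[\delta,\gamma]=x(\delta,\gamma)$, and this sum is nonempty exactly when $\gamma\cup\delta=[0,\ell]$. For a through arc $\alpha$ with gap $[u,v]$, the entry $B'[\alpha^+,\alpha^-]$ is the sum of $\Delta_{k'}[\alpha^+,\gamma]\Delta_k[\gamma,\alpha^-]$ over all $k\in[1,u]$, $k'\in[v+1,\ell]$ and segments $\gamma\supseteq[k,k'-1]$. Hence
\begin{equation}\label{eq:second}
\Tr(\bar E_0B')=\sum_{\alpha\text{ through}}\ \sum_{\gamma\supseteq\mathrm{gap}(\alpha)}x(\alpha^+,\gamma)\,x(\gamma,\alpha^-),
\end{equation}
and all factors here are nonempty sums. Split $B$ into blocks $B_{11},B_{12},B_{21},B_{22}$, where the index $1$ refers to full members. Then $q=q_1+q_2$, where $q_1$ uses only forms $x$ that involve a full member, and $q_2$ uses only the others.

\paragraph{The form $q_1$.} The entries of $B_{11},B_{12},B_{21}$ are $r(d_0+d_\ell-r)$ independent variables. The terms of \eqref{eq:second} with $\gamma$ full add up to $\Tr(E_0B_{21}B_{12})$. Put $G=SB_{12}P_0^{-1}$ and $H=P_\ell B_{21}$. By \eqref{eq:P},
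\[
q_1=\tfrac12\big(\|SB_{11}\|_F^2+\|G\|_F^2+\|H\|_F^2\big)-\sum_{u\le r,\ v\le s}\frac{T_{vv}}{S_{uu}}\,G_{uv}H_{vu}.
\]
The binary form in $(G_{uv},H_{vu})$ is positive definite if $T_{vv}<S_{uu}$, positive semidefinite of rank one if $T_{vv}=S_{uu}$, and indefinite otherwise. So $q_1$ has rank $c(p)$ and index $\sum_{i<j}(m_i-p_i)p_j$.

\paragraph{The form $q_2$.} In each remaining term of \eqref{eq:second}, the segment $\gamma$ belongs to an arc $\beta$ that forms a covering pair with $\alpha$. Conversely, for such a pair, exactly one segment of $\beta$ contains the gap of $\alpha$. Group the terms according to the $\mu$ covering pairs. Each pair contributes a product $yz$, as follows.
\begin{itemize}[leftmargin=*,noitemsep]
\item If $\beta$ is not a through arc, the contribution is $x(\alpha^+,\beta)x(\beta,\alpha^-)$. Since $\beta$ misses $0$ or $\ell$, at least one factor is not an entry of $B_{22}$. Call that factor $y$ and the other one $z$.
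\item If both are through arcs, name them so that the gap of $\alpha$ comes first. The contribution is $yz$ with $z=x(\alpha^+,\beta^-)$ and $y=x(\beta^-,\alpha^-)+x(\beta^+,\alpha^+)$. Neither summand of $y$ is an entry of $B_{22}$.
\end{itemize}
Every nonzero entry of $B_{22}$ comes from a covering pair. It is either the variable $z$ of that pair, or one of $\nu$ further variables $z'$, one for each covering pair of an input arc and an output arc. The $2\mu+\nu$ forms $y,z,z'$ are independent, and
\[
q_2=\psi(z,z')-\sum_{e=1}^\mu y_ez_e,\qquad \psi=\tfrac12\|P_\ell B_{22}P_0^{-1}\|_F^2 .
\]
Write $\psi(z,z')=\psi(0,z')+\sum_ez_e\lambda_e(z,z')$ with linear forms $\lambda_e$, and use $y_e-\lambda_e$ as new variables. The form $\psi(0,z')$ is positive definite. So $q_2$ has $\mu+\nu$ positive and $\mu$ negative eigenvalues. \qed

\section*{Proof of Theorem~\ref{thm:comp}}

\paragraph{Item 1.} Take a crossing pair, with a link \eqref{eq:link} from $\alpha=[i,j]$ to $\beta=[i',j']$. Some $k\in[i',j+1]$ is not divisible by $\ell+1$. Otherwise $i'=j+1\equiv0$, and then $\alpha$ would be an output arc and $\beta$ an input arc. At any point \eqref{eq:form}, replace the zero entry $E_k[\beta,\alpha]$ by $t$. This leaves $E_0$ unchanged.

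The basis vectors of $\alpha$ and $\beta$ are graded by the integers in $[i,j']$, and the modified maps still raise this degree by one. The interval $[i,j']$ has at most $\ell$ elements, because $\alpha\cup\beta$ is an arc. So all products of $\ell$ consecutive maps still vanish. By the sufficiency argument for Theorem~\ref{thm:form}, the modified point is critical and has the same product $W$.

For $t\ne0$, rescaling the basis vectors of $\beta$ shows that the ranks of the $A_\gamma$ do not depend on $t$. They do not depend on the starting point either. So all modified points have the same diagram $D'$. The rank of $A_{\alpha\cup\beta}$ has increased by one, so $D'\ne D$. Letting $t\to0$ gives
\[
\Sc(p,D)\subseteq\overline{\Sc(p,D')}\setminus\Sc(p,D'),
\]
and hence $\dim\Sc(p,D')>\dim\Sc(p,D)$. Repeating this step must end at a noncrossing diagram.

\paragraph{Item 2.} If $\chi(D)=0$, then at a point of $\Sc(p,D)$ the Hessian has rank $c=\codim\Sc(p,D)$, by \eqref{eq:codim} and Proposition~\ref{prop:hess}. Choose $c$ partial derivatives of $\Lc$ whose differentials are independent at that point. Locally, their common zero set is a manifold of codimension $c$. It contains the critical set, which contains the manifold $\Sc(p,D)$ of the same codimension. So the three sets agree near the point. Their tangent space lies in the kernel of the Hessian and has the same dimension.

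\paragraph{Item 3.} The parameters in Theorem~\ref{thm:form} range over a product of special orthogonal groups, general linear groups and vector spaces. This product is irreducible in the Zariski topology, and \eqref{eq:form} is a regular map on it. Hence $\Zc(p,D)$ is irreducible. By item 1, the critical set is the union of the $\Zc(p,D)$ with $D$ noncrossing.

It remains to show that $\Zc(p,D)\subseteq\Zc(p',D')$, with both diagrams noncrossing, forces $(p,D)=(p',D')$. An upper bound on the rank of a polynomial matrix extends from a set to its Zariski closure. Applied to the Hessian, this gives $\codim\Sc(p,D)\le\codim\Sc(p',D')$. By irreducibility the two closures are equal. The characteristic polynomial of $W^\top W$ is constant on each closure, so $p=p'$. Each $A_\gamma$ is polynomial in the weights, so its rank is the same on $\Sc(p,D)$ and on $\Sc(p,D')$. Thus $D=D'$. \qed

\medskip
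The set $\Cc_p$ is cut out of the critical set by fixing the characteristic polynomial of $W^\top W$. It is therefore algebraic, and its components are the $\Zc(p,D)$ with $D$ noncrossing.

\section*{Proof of Proposition~\ref{prop:shallow}}

For $\ell=2$, a diagram is determined by the multiplicities $i$ of $\{0,1\}$ and $j$ of $\{1,2\}$. The arcs $\{2,0\},\{0\},\{1\},\{2\}$ then have multiplicities $s$, $a-i$, $n_1-i-j$, $b-j$. If the copies of $\{0,1\}$ are listed first at vertex $1$, then \eqref{eq:form} and \eqref{eq:ends} multiply out to the stated form. Conversely, the stated form has product $W_O$ and satisfies \eqref{eq:crit}.

The only crossing pairs consist of $\{1\}$ together with $\{0\}$ or $\{2\}$. So $\chi=(n_1-i-j)(a+b-i-j)$, which vanishes exactly when $i+j=\min\{n_1,a+b\}$. Also $\mu=sn_1$ and $\nu=ab-(a-i)(b-j)$. Now apply Theorems~\ref{thm:form} and \ref{thm:comp}. \qed

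\section*{Proof of Theorem~\ref{thm:dim}}

Formula \eqref{eq:w} holds because $w_u\le w$ exactly when $\sum_{k=1}^{\ell-1}(w+1-n_k)_+\ge u+1$, that is, when $j(w+1)-n_{(1)}-\dots-n_{(j)}\ge u+1$ for some $j$.

Diagrams depend only on $n=(n_0,\dots,n_\ell)$ and $s$. They exist whenever $s\le\min\{n_0,n_\ell\}$: take $s$ copies of $\{\ell,0\}$ and fill up with single vertices. Let $\kappa(n,s)$ be the minimum of $2\mu+\nu+\chi$ over all diagrams. Every minimizer is noncrossing, by item 1 of Theorem~\ref{thm:comp} applied to widths $n$, a target of rank $s$, and $p=0$. By \eqref{eq:codim}, we must show that
\begin{equation}\label{eq:kappa}
\kappa(n,s)=\Phi(s)+\min_{s\le t\le\min\{n_0,n_\ell\}}\Theta(t),\qquad \Theta(t):=\Phi(t)+(n_0-t)(n_\ell-t).
\end{equation}

We have $w_u\le w_{u+1}\le w_u+1$. So the sequence $w_u-u$ starts at $w_0\ge0$ and decreases by $0$ or $1$ at each step. In particular,
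\begin{equation}\label{eq:max}
\Phi(t)=\max_{0\le t'\le t}\sum_{u<t'}(w_u-u).
\end{equation}
For a vector $e=(e_1,\dots,e_{\ell-1})$ of nonnegative integers with sum $|e|=t$, put
\begin{equation}\label{eq:Psi}
\Psi(e):=\sum_ke_kn_k-\sum_{j<k}e_je_k=\sum_k\sum_{j=0}^{e_k-1}(n_k+j)-\binom t2\ \ge\ \sum_{u<t}(w_u-u).
\end{equation}
Equality holds exactly when the numbers $n_k+j$ with $j<e_k$ are $w_0,\dots,w_{t-1}$. We then call $e$ \emph{greedy}. Greedy vectors exist for every $t$. For a greedy $e$, the numbers $n_k+j$ with $j\ge e_k$ are $w_t,w_{t+1},\dots$, and so $\min_k(n_k+e_k)=w_t$.

\paragraph{Lower bound.} For an arc $\alpha$ containing $0$, let $f(\alpha)\in[1,\ell]$ be the first vertex of its gap.

\begin{lemma}\label{lem:count}
Let $D$ be noncrossing. Let $\Fc$ be a family of members that contain $0$, such that every member of $D$ strictly containing a member of $\Fc$ is in $\Fc$. For $1\le k\le\ell$, let $e_k$ be the number of $\alpha\in\Fc$ with $f(\alpha)=k$. Then the number of covering pairs with at least one member in $\Fc$ is
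\[
\sum_{k=1}^\ell e_kn_k-\sum_{1\le j<k\le\ell}e_je_k .
\]
\end{lemma}

\begin{proof}
The first sum counts the pairs $(\alpha,\beta)\in\Fc\times D$ with $f(\alpha)\in\beta$. For such a pair, $\alpha\cup\beta$ is the whole cycle or an arc larger than $\alpha$. If $\alpha$ is an input arc and $\beta$ an output arc, it is the whole cycle. Since $D$ is noncrossing, it follows that the pair is covering or $\beta\supsetneq\alpha$. Conversely, a covering pair with $\alpha\in\Fc$ has $f(\alpha)\in\beta$. So the first sum exceeds the required number by
\[
\#\{\text{covering pairs inside }\Fc\}+\#\{(\alpha,\beta)\in\Fc^2:\alpha\subsetneq\beta,\ f(\alpha)\in\beta\}.
\]
Two members of $\Fc$ share the vertex $0$ and do not cross, so they are covering or nested. In a covering pair the gaps are disjoint, and the values of $f$ differ. If $\alpha\subseteq\beta$, the values differ exactly when $f(\alpha)\in\beta$. So the excess is the number of pairs in $\Fc$ with different values of $f$, which is the second sum.
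\end{proof}

Let $D$ be noncrossing. For $t'\le s$, apply the lemma to $t'$ longest through arcs. Here $e_\ell=0$, so \eqref{eq:Psi} gives $\mu\ge\sum_{u<t'}(w_u-u)$. By \eqref{eq:max},
\begin{equation}\label{eq:mu}
\mu(D)\ge\Phi(s).
\end{equation}
Next let $g$ be the multiplicity of $[0,\ell-1]$, which is the only arc with $f=\ell$. It is an input arc, so $g\le a$. Put $t=\min\{n_0-g,n_\ell\}$. Then $s\le t\le\min\{n_0,n_\ell\}$ and $g(n_\ell-t)=(n_0-t)(n_\ell-t)$. For $t'\le t$, let $\Fc$ consist of these $g$ arcs and $t'$ longest among the other members that contain $0$. The lemma gives
\[
\mu+\nu\ \ge\ \Psi(e_1,\dots,e_{\ell-1})+g(n_\ell-t')\ \ge\ \sum_{u<t'}(w_u-u)+(n_0-t)(n_\ell-t).
\]
By \eqref{eq:max}, $\mu+\nu\ge\Theta(t)$. Adding \eqref{eq:mu} proves ``$\ge$'' in \eqref{eq:kappa}.

\paragraph{Upper bound for $s=0$.} By Theorem~\ref{thm:form} with $Z=0$, the number $\kappa(n,0)$ is the codimension of $\{A_{(\ell,1)}=0\}$ for widths $n$. This codimension was found by \citet{LR24}. We derive the bound in the form that we need, using a layer-by-layer count that also appears in \citet{Ter26}. After transposing, we may assume $n_0\le n_\ell$.

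For any integers $n_0=\rho_0\ge\rho_1\ge\dots\ge\rho_\ell=0$,
\begin{equation}\label{eq:rho}
\kappa(n,0)\le\sum_{k=1}^\ell(\rho_{k-1}-\rho_k)(n_k-\rho_k)_+ .
\end{equation}
To see this, put $\rho'_0=n_0$ and $\rho'_k=\min\{\rho'_{k-1},n_k,\rho_k\}$, and require $\rank A_{(k,1)}=\rho'_k$ for all $k$. Given the earlier layers, this is a condition of codimension $(\rho'_{k-1}-\rho'_k)(n_k-\rho'_k)$ on $A_k$. If that number is nonzero, then $\rho'_k=\rho_k$, and it is at most the $k$th term of \eqref{eq:rho}.

Let $t$ minimize $\Theta$ on $[0,n_0]$. If $t<n_0$, then $\Theta(t+1)\ge\Theta(t)$ gives
\[
(w_t-t)_+\ge n_0+n_\ell-2t-1\ge n_0-t>0,
\]
so $w_t\ge n_0$. This leaves two cases.

Suppose first that $w_t\ge n_0$. Take a greedy $e$ with $|e|=t$, and put $\rho_k=n_0-e_1-\dots-e_k$ for $k<\ell$. Then $n_k\ge\rho_k$, and the sum in \eqref{eq:rho} equals
\[
\sum_{k=1}^{\ell-1}e_k(n_k-n_0+e_1+\dots+e_k)+(n_0-t)n_\ell=\Psi(e)+(n_0-t)(n_\ell-t)\le\Theta(t).
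\]

Suppose next that $t=n_0$ and $w_t<t$. Then $w_\tau=\tau$ for some $\tau<n_0$. Let $k^*$ be the first index in $[1,\ell-1]$ with $n_{k^*}\le\tau$. The terms $w_0,\dots,w_{\tau-1}$ include all terms smaller than $\tau$ and omit at least one copy of $\tau$. So there is a greedy $e$ with $|e|=\tau$ and $n_{k^*}+e_{k^*}=\tau$. It has $e_k=0$ for $k<k^*$. Put $\rho_k=n_0$ for $k<k^*$, and $\rho_k=\tau-e_1-\dots-e_k$ for $k^*\le k<\ell$. Then $n_{k^*}=\rho_{k^*}$, and $n_k\ge\rho_k$ for $k>k^*$. The terms of \eqref{eq:rho} with $k\le k^*$ or $k=\ell$ vanish, and the sum equals
\[
\sum_{k=1}^{\ell-1}e_k(n_k-\tau+e_1+\dots+e_k)=\Psi(e)\le\Phi(\tau)\le\Theta(t).
\]

\paragraph{Upper bound in general.} Let $\tau\le s$ satisfy $w_\tau\ge\tau$, and let $e$ be greedy with $|e|=\tau$. Put $e_0=e_\ell=0$ and $n'_k=n_k+e_k-\tau\ge0$. To a diagram for $(n',s-\tau)$ add, for each $k$, exactly $e_k$ copies of the through arc with gap $\{k\}$. The result is a diagram for $(n,s)$. An arc with gap $\{k\}$ crosses nothing, and it forms a covering pair precisely with the $n_k$ members that contain $k$. So $\mu$ increases by $\Psi(e)=\Phi(\tau)$, while $\nu$ and $\chi$ are unchanged. Hence
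\[
\kappa(n,s)\le2\Phi(\tau)+\kappa(n',s-\tau).
\]

If $w_s\le s$, choose $\tau\le s$ with $w_\tau=\tau$. Then some $n'_k$ is zero, so diagrams for $n'$ have no covering pairs. As minimizers are noncrossing, $\kappa(n',s-\tau)=0$. Thus $\kappa(n,s)\le2\Phi(s)$, which is at most the right side of \eqref{eq:kappa}.

If $w_s>s$, choose $\tau=s$. The sequence attached to $n'$ is $w'_u=w_{s+u}-s$, so the corresponding function is $\Phi'(v)=\Phi(s+v)-\Phi(s)$. The bound for $\kappa(n',0)$ gives
\[
\kappa(n,s)\le2\Phi(s)+\min_{0\le v\le\min\{a,b\}}\big[\Phi(s+v)-\Phi(s)+(a-v)(b-v)\big].
\]
With $t=s+v$, this is the right side of \eqref{eq:kappa}. \qed

\section*{Proof of Corollary~\ref{cor:strict}}

Suppose that $D$ is noncrossing and the index is zero. By Proposition~\ref{prop:hess}, the pattern retains the $r$ largest singular values, and $\mu(D)=0$. By \eqref{eq:mu}, $\Phi(s)=0$, so $s=0$ or $w_0=0$. This means $r=\min\{\rank Z,d_1,\dots,d_{\ell-1}\}$. By the Eckart--Young theorem the point is a global minimizer. The last assertion follows because the sets $\Sc(p,D)$ with $D$ noncrossing form a dense open subset of the critical set, by Theorem~\ref{thm:comp}. \qed

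\section*{Proof of Theorem~\ref{thm:count}}

\paragraph{Reduction.} By Theorems~\ref{thm:form} and \ref{thm:comp}, the number of components of $\Cc_p$ and the number of largest ones depend only on $(n,s)$. So we may take widths $n$ and $p=0$. After transposing if necessary, we may take $n_\ell=s$ and $Z=[I_s,0]$. The set $\Cc_0$ is defined by $W=0$ and by \eqref{eq:crit} with $A_0=Z^\top$. The equation for $k=1$ says $A_{(\ell,2)}=0$, which already implies $W=0$. The other equations involve $A_1$ only through $A_1Z^\top$.

Up to a vector space factor, $\Cc_0$ therefore consists of the cycles $(A_1Z^\top,A_2,\dots,A_\ell)$ of maps between spaces of dimensions $s,n_1,\dots,n_{\ell-1}$ in which all products of $\ell-1$ consecutive maps vanish. This description is invariant under rotation of the cycle. So we may assume that $n_0=n_\ell=s=\bar n$. If $s=0$, every such product involves the zero space, and $\Cc_0$ is a vector space. Let $s\ge1$ and put $\omega=w_{s-1}$. Since $w_0\ge s$, we have $\omega\ge s$ and $\Phi(s)=\sum_{u<s}(w_u-u)$.

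Now there are only through arcs and hidden arcs, and we must count the noncrossing diagrams with $\mu=\Phi(s)$. Below, ``gap'' means the gap of a through arc. A diagram is noncrossing exactly when
\begin{enumerate}[label=(\roman*),noitemsep]
\item any two gaps are nested or disjoint;
\item any two hidden arcs are nested, or are disjoint and not adjacent;
\item a hidden arc that contains an end vertex of a gap contains that gap.
\end{enumerate}

\paragraph{From diagrams to pairs of subsets.} Let $e_k$ and $e'_k$ be the numbers of gaps that begin and end at $k$. For a noncrossing diagram, Lemma~\ref{lem:count} and its mirror image under $k\mapsto\ell-k$ give $\mu=\Psi(e)=\Psi(e')$. So $\mu=\Phi(s)$ exactly when $e$ and $e'$ are greedy. This means
\[
e_k=(\omega-n_k)_++\mathbf 1_{k\in J},\qquad e'_k=(\omega-n_k)_++\mathbf 1_{k\in J'},
\]
where $J$ and $J'$ are $\zeta$-element subsets of the $\eta$-element set $\{k\in[1,\ell-1]:n_k\le\omega\}$. The number of gaps containing both $k-1$ and $k$ is $\sum_{j<k}(e_j-e'_j)$, so
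\begin{equation}\label{eq:ballot}
o_k:=|J\cap[1,k-1]|-|J'\cap[1,k-1]|\ge0\qquad\text{for all }k.
\end{equation}

\paragraph{From pairs of subsets to diagrams.} We show that each pair $(J,J')$ satisfying \eqref{eq:ballot} comes from exactly one noncrossing diagram. At each vertex $k$ write $e_k$ opening brackets followed by $e'_k$ closing brackets. By \eqref{eq:ballot} the resulting word is balanced. Matching its brackets gives the unique multiset of gaps that has these end vertices and satisfies (i). Vertex $k$ lies in $e_k+o_k$ gaps, so the number of hidden arcs containing $k$ must be
\[
N_k=n_k-s+e_k+o_k=\max\{n_k,\omega\}-s+\mathbf 1_{k\in J}+o_k\ \ge0 .
\]
Condition (ii) now determines the hidden arcs. They are the maximal intervals of the sets $\{k:N_k\ge j\}$ for $j=1,2,\dots$.

It remains to check (iii) for a gap $[u,v]$ with $u<v$. Its bracket opens at $u$ and is not closed there, so $e_u>e'_u$. Hence $u\in J\setminus J'$, and this is the only bracket opened at $u$ that stays open. In the same way $v\in J'\setminus J$, and this is the only earlier bracket that closes at $v$. It follows that $o_k\ge o_u+1$ for $u<k\le v$, with equality at $k=v$. Therefore
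\[
N_u=N_v=\omega-s+o_u+1\le N_k\qquad\text{for }u\le k\le v.
\]
So every hidden arc containing $u$ or $v$ contains $[u,v]$, which is (iii).

Finally, by the reflection principle, the number of pairs $(J,J')$ satisfying \eqref{eq:ballot} is
\[
\binom\eta\zeta^2-\binom\eta{\zeta-1}\binom\eta{\zeta+1}=\frac1{\eta+1}\binom{\eta+1}\zeta\binom{\eta+1}{\zeta+1}.
\]
This proves the theorem. \qed

\end{document}
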